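# Heavy-tailed efficient influence functions and the cost of efficiency with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the efficient influence function for the mean of a bounded function is itself bounded, when complete data are combined with datasets recording subsets of the variables. We show that it is bounded for all distributions and all ratios of sample sizes exactly when no three of the subsets are pairwise incomparable. Otherwise it can have Pareto tails. When the subsets are pairwise incomparable, or form mutually incomparable chains, we characterise the smallest possible tail index $p^*$ through a finite-dimensional inequality. We then prove that this index governs how closely any estimator can approach the efficiency bound. With $n$ complete cases and $K$ categories per subset, the minimax excess of the rescaled mean squared error over the bound is $(K/n)^{1-2/p^*+o(1)}$. The exponent depends on the ratios of the sample sizes, and it tends to zero as three incomparable datasets grow relative to the complete one. We give upper and lower bounds for arbitrary families of subsets.

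## 1 Introduction

Datasets that record only some of the variables in a study can reduce the variance with which a mean is estimated. Berrett (2024) showed that the best asymptotic variance is the value of a penalised generalised ANOVA problem, and attained it by iterated regression. That work assumes that the function $a$ being averaged is bounded, but allows general dependence between the variables.

The analysis there has a notable feature. The iterates converge geometrically in $L^2$, while the available bound on their supremum grows geometrically. Balancing the two effects gives a remainder whose exponent deteriorates as the incomplete datasets become larger. One might expect this to be an artefact of the proof, since the limit is built from conditional expectations of a bounded function.

We show that the growth is real, and that it limits every estimator. The dividing line is not the familiar one between monotonic and non-monotonic missingness. Two monotonic families can always be combined safely, whereas three incomparable datasets can produce an influence function with infinite third moment.

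### 1.1 Formal setting and contributions

Let $X\sim P$ take values in $\mathbb R^d$. Let $\mathbb S$ be a non-empty family of non-empty proper subsets of $[d]$, called *patterns*. We observe $n$ copies of $X$ and $n_S=\lambda_Sn$ copies of $X_S$ for each $S\in\mathbb S$, all independent, where $\lambda_S>0$. The target is $\theta=\mathbb E a(X)$ for a known bounded function $a$. This is the model of Berrett (2024) without distributional shifts. Its efficiency bound is

$$
V(P)=\min_{(\alpha_S)}\Big\{\operatorname{Var}\Big(a(X)-\sum_{S\in\mathbb S}\alpha_S(X_S)\Big)+\sum_{S\in\mathbb S}\frac{\mathbb E\,\alpha_S(X_S)^2}{\lambda_S}\Big\},
$$

where the minimum is over mean-zero functions. The efficient influence function is $\alpha^*=a-\theta-\sum_S\alpha_S^*$, where $(\alpha_S^*)$ is the minimiser. Our contributions are as follows.

- In Section 3 we prove distribution-free moment bounds for $\alpha^*$ and construct distributions under which it has Pareto tails. We also find the sharp moment bound that depends only on the proportion of complete cases.
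- In Section 4 we turn these tails into a lower bound on the excess risk of all estimators, biased or not.
- In Section 5 we give an unbiased estimator that attains the corresponding rate.

### 1.2 Related work

The efficient influence function for missing data is obtained by inverting an information operator, for which a Neumann series converges in $L^2$ (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006). Graham, Carone and Rotnitzky (2024) characterise influence functions in general data fusion models. Xu, Testa, Lei and Roeder (2026) give a closed-form approximation and bound its loss of efficiency. These results concern $L^2$.

The closest earlier work gives sufficient conditions for invertibility in the supremum norm; see van der Laan (1996) for bivariate censoring and Chen (2010) for non-monotonic missingness. We are not aware of a previous determination of the $L^p$ threshold, or of its effect on minimax risk. For two known marginals, Bickel, Ritov and Wellner (1991) construct efficient estimators, and Liu, Mehta, Pal and Harchaoui (2024) bound the remainder in terms of the smallest marginal probability. Second-order minimax theory in smooth semiparametric models includes Golubev and Härdle (2000).

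Several of our tools come from other areas. Critical integrability exponents are familiar for elliptic equations (Astala, 1994), and our examples are modelled on staircase laminates (Faraco, 2003). Our criterion is a form of $L^p$-dissipativity (cf. Cialdea and Maz'ya, 2005). Franks and Reichenbach (2021) find a related jump in conditioning between two- and three-way array scaling. We use additive secret sharing (Ito, Saito and Nishizeki, 1989) to handle overlapping patterns, and the identity behind the van Trees inequality (Gill and Levit, 1995) in the lower bound.

### 1.3 Notation

Write $E_S=\mathbb E(\cdot\mid X_S)$ and $x^{\langle r\rangle}=|x|^r\operatorname{sgn}x$. For $\mathcal C\subseteq\mathbb S$ write $\lambda(\mathcal C)=\sum_{S\in\mathcal C}\lambda_S$, and put $\Lambda=\lambda(\mathbb S)$ and $b=d+\sum_S|S|$. A *chain* is a family totally ordered by inclusion. Positive constants $c,C$ may depend on $d,\mathbb S,\lambda$ and the exponents in use, but not on $P,n,K$. In statements about risk, $\lambda$ is rational and $n\ge2$ is such that every $n_S$ is an integer.

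## 2 Problem formulation and main results

Define

$$
A=\sum_S\lambda_SE_S,\qquad g=(I+A)^{-1}a,\qquad \beta_S=\lambda_SE_Sg .
$$

The inverse exists and is a contraction on $L^2(P)$, since $A$ is positive semi-definite. The stationarity equations show that $(\beta_S)$ minimises

$$
\mathbb E\Big\{\Big(a-\sum_S\beta_S\Big)^2+\sum_S\beta_S^2/\lambda_S\Big\}, \tag{1}
$$

and that $\alpha_S^*=\beta_S-\mathbb E\beta_S$, $\alpha^*=g-\mathbb Eg$ and $V=\mathbb E(a\alpha^*)$. The oracle estimator is

$$
\theta^*=\frac1n\sum_{i=1}^n g(X_i)+\sum_S\frac1{n_S}\sum_{i=1}^{n_S}\beta_S(X_{S,i}).
$$

Along a smooth path of distributions with score $\alpha^*$, the score of $X_S$ is $E_S\alpha^*$. Hence

$$
\text{the full data have score } n(\theta^*-\theta),\text{ with variance } nV,\qquad\text{and}\qquad \dot\theta=V. \tag{2}
$$

We study two quantities. The first is the critical exponent

$$
p^*=\sup\Big\{p\ge2:\ \sup_{P,\ |a|\le1}\|\alpha^*\|_{L^p(P)}<\infty\Big\}.
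$$

The second is the minimax excess risk

$$
\mathcal E(n,K)=\sup_{|a|\le1}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_K}\big\{n\mathbb E_P(\hat\theta-\theta)^2-V(P)\big\},
$$

where $\mathcal P_K$ contains the distributions on $\mathbb N^d$ under which each $X_S$, $S\in\mathbb S$, takes at most $K$ values.

Given $\mu\in(0,\infty)^m$ and $p\ge2$, define $\Gamma_p:\mathbb R^m\to\mathbb R^m$ by

$$
\Gamma_p(u)_i=u_i^{\langle p-1\rangle}(u_i+\mu\cdot u).
$$

Call $p$ *admissible* if some $y\in(0,\infty)^m$ satisfies $y\cdot\Gamma_p(u)>0$ for all $u\ne0$. Let $q(\mu)$ be the supremum of the admissible exponents, and put

$$
\kappa(\mu)=\sum_{i=1}^m\frac{\mu_i}{1+2\mu_i}.
$$

**Theorem 1.** *Suppose that $\mathbb S$ is the union of chains $\mathcal C_1,\dots,\mathcal C_m$, and that patterns from different chains are incomparable. Put $\mu_i=\lambda(\mathcal C_i)$.*

*(i) We have $p^*=q(\mu)>2$, and this is finite if and only if $\kappa(\mu)>1$. In that case there are $P$ and a bounded $a$ with $P(|\alpha^*|>t)\sim ct^{-p^*}$ as $t\to\infty$.*

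*(ii) As $n/K\to\infty$ with $K\ge\log^{b+1}n$,*

$$
\mathcal E(n,K)=(K/n)^{1-2/p^*+o(1)}.
$$

This covers every family of pairwise incomparable patterns, such as all subsets of a given size. The next result applies to all families.

**Theorem 2.** *The following are equivalent.*

*(i) No three patterns in $\mathbb S$ are pairwise incomparable.*

*(ii) For every $\lambda$, we have $\sup_{P,\,|a|\le1}\|\alpha^*\|_\infty<\infty$.*

*(iii) For every rational $\lambda$, we have $\mathcal E(n,K)\asymp K/n$ for $C\le K\le n$.*

Additional incomplete data never increase the optimal risk. They lower $V$, and Theorem 1 shows that they can also make $V$ much harder to approach.

## 3 Integrability of the efficient influence function

### 3.1 The critical exponent

For $\Lambda>1$ let $\tau(\Lambda)\in(0,1)$ be the solution of

$$
\max_{s\ge0}\frac{\sinh(\tau s)}{\cosh s}=\Lambda^{-1/2}.
$$

**Proposition 3.** *(i) The admissible exponents form the interval $[2,q(\mu))$, and $q(\mu)>2$.*

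*(ii) We have $q(\mu)=\infty$ if and only if $\kappa(\mu)\le1$.*

*(iii) If every $\mu_i$ equals $\lambda$, then $p$ is admissible if and only if*

$$
\sum_i|u_i|^p+\lambda\Big(\sum_iu_i\Big)\Big(\sum_iu_i^{\langle p-1\rangle}\Big)>0\quad\text{for all }u\neq0 .
$$

*(iv) If $\sum_i\mu_i=\Lambda>1$, then $1-2/q(\mu)\ge\tau(\Lambda)$. With $\mu_i=\Lambda/m$, equality holds in the limit $m\to\infty$.*

With $\tau=1-2/p$, the maximum above equals $M_p=\max_{0\le x\le1}(x-x^{p-1})/(1+x^p)$. This constant also arises in the study of the numerical index of $L^p$ (Martín, Merí and Popov, 2009).

### 3.2 Moment bounds and heavy tails

**Theorem 4.** *Partition $\mathbb S$ into chains $\mathcal C_1,\dots,\mathcal C_m$ in any way, and put $\mu_i=\lambda(\mathcal C_i)$. For every $P$ and $2\le p<q(\mu)$ we have $\|g\|_p\le C\|a\|_p$. If $\kappa(\mu)<1$, then $\|g\|_\infty\le\|a\|_\infty/\{1-\kappa(\mu)\}$.*

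For the converse, let $\mathcal C_1,\dots,\mathcal C_m$ be disjoint non-empty subfamilies of $\mathbb S$. Let $\mathcal U$ consist of the other patterns that contain a member of some $\mathcal C_i$. We call the system *separated* if no member of $\mathcal C_i$ contains a member of $\mathcal U$, or of $\mathcal C_j$ with $j\ne i$. Its *weights* are

$$
\mu_i=\frac{\lambda(\mathcal C_i)}{1+\lambda(\mathcal U)}.
$$

Any pairwise incomparable patterns, taken as singletons, form a separated system.

**Theorem 5.** *Let $\mu$ be the weights of a separated system, with $q(\mu)<\infty$. Then there are $P$ and a bounded $a$ such that $P(|\alpha^*|>t)\sim ct^{-q(\mu)}$ as $t\to\infty$.*

Theorems 4 and 5 bound $p^*$ on both sides for every $\mathbb S$. The bounds agree in the setting of Theorem 1. We have not determined $p^*$, or the exact rate of $\mathcal E$, for all other families.

### 3.3 Examples and special cases

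**Example 6.** Let $d=4$, let $\mathbb S$ consist of the four singletons, and take $\lambda_S=11$. Let $X$ be a uniformly random permutation of $s2^\ell(2,-1,-1,-1)$. Here $s$ is a random sign and, independently, $P(\ell=k)\propto8^{-k}$ for $k\ge0$. Take

$$
a(x)=\tfrac13\sum_j\big(\mathbb 1\{x_j=-1\}-\mathbb 1\{x_j=1\}\big),
$$

so that $a(X)=s\mathbb 1\{\ell=0\}$. The conditional mean $\mathbb E(s2^\ell\mid X_j)$ equals $X_j/11$ when $|X_j|\ge2$, and $-X_j$ when $|X_j|=1$. It follows that $(I+A)(s2^\ell)=36a$. Thus $\alpha^*=s2^\ell/36$, which has infinite third moment.

**Example 7.** Take three incomparable patterns with $\lambda_S=\lambda$. The excess risk has order $K/n$ when $\lambda<1$, and it is polynomially larger when $\lambda>1$. By Proposition 3(iii), the vector $(3,-2,-2)$ gives $p^*<4$ for $\lambda\ge11$, and $(5,-3,-3)$ gives $p^*<3$ for $\lambda\ge26$.

For $p=2+\epsilon$ and $u=(2-\epsilon,-1,-1)$, the product of sums in that proposition is $-(2\log2-1)\epsilon^2+O(\epsilon^3)$. Together with part (iv), this gives $1-2/p^*\asymp\lambda^{-1/2}$ as $\lambda\to\infty$.

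**Example 8.** For any $\mathbb S$ with $\Lambda>1$, the partition into singletons gives $1-2/p^*\ge\tau(\Lambda)$. No better bound in terms of $\Lambda$ is possible. Since $M_4^2=1/8$, the fourth moment of $\alpha^*$ is bounded whenever more than one ninth of the records are complete, and no smaller proportion suffices for all families.

**Example 9.** Suppose that $d\ge3$ and each variable is missing independently with probability $\varepsilon$, so that $\lambda_S=\{\varepsilon/(1-\varepsilon)\}^{d-|S|}$. Theorem 4 shows that $\alpha^*$ is bounded when $(1-\varepsilon)^d\ge1/2$. Theorem 5, applied to the patterns of size $d-1$, shows that it can have Pareto tails when $\varepsilon>1/(d-1)$. The transition therefore occurs at about one missing entry per record.

## 4 Lower bound

**Theorem 10.** *(i) For every $\mathbb S$ and $C\le K\le n$, we have $\mathcal E(n,K)\ge cK/n$.*

*(ii) Let $\mu$ be the weights of a separated system and let $q(\mu)<p<\infty$. For $C\log^bn\le K\le n$,*

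$$
\mathcal E(n,K)\ge c(K/n)^{1-2/p}.
$$

The proof uses many copies of a truncated version of Example 6. In each copy, $\alpha^*$ has size $B$ at a point whose probability is of order $1/n$. The data cannot determine this probability to within a constant factor, and the uncertainty adds order $B^2/n$ per copy to the excess risk.

Smoothness does not remove the obstruction. Take $K\asymp\log^bn$, code the values of each variable by consecutive multiples of three, and add independent $\mathrm{Unif}[0,1]$ noise to every coordinate. This changes neither $V$ nor the attainable risk. Both $a$ and the conditional laws are constant on the resulting cubes, and we may interpolate them across the gaps.

We obtain densities satisfying conditions (A1) and (A2) of Berrett (2024), with Hölder exponent one and fixed constants, on a cube whose side is polylogarithmic in $n$. Over such densities, no estimator has excess risk $O(n^{-t})$ with $t>1-2/q(\mu)$. Some deterioration with $\lambda$ of the exponent in that paper is therefore unavoidable.

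## 5 Upper bound

We use the cross-fitting scheme of Berrett (2024), with the iterated regressions replaced by a constrained least squares fit. Split the complete data into halves $\mathcal D_1,\mathcal D_2$. Write $\mathbb P_\ell$ for the average over $\mathcal D_\ell$, and $\mathbb P_S$ for the average over the data with pattern $S$.

Given $B\ge1$, let $(\hat\beta_S^{(\ell)})$ minimise the version of (1) with $\mathbb P_\ell$ in place of $\mathbb E$, subject to $\|\beta_S\|_\infty\le B$ for all $S$. Set these functions to zero at unobserved values, and define

$$
\hat\theta=\sum_{\ell=1}^2\frac{|\mathcal D_{3-\ell}|}{n}\Big\{\mathbb P_{3-\ell}\Big(a-\sum_S\hat\beta_S^{(\ell)}\Big)+\sum_S\mathbb P_S\hat\beta_S^{(\ell)}\Big\}.
$$

This estimator is unbiased under every $P$.

**Theorem 11.** *Let $\mathbb S$ be arbitrary, $|a|\le1$, $K\le n$ and $2\le p<p^*$. With $B=(n/K)^{1/p}$,*

$$
\sup_{P\in\mathcal P_K}\big\{n\mathbb E(\hat\theta-\theta)^2-V(P)\big\}\le C(K/n)^{1-2/p}.
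$$

*If $\sup_{P,\,|a|\le1}\|\alpha^*\|_\infty<\infty$, then a sufficiently large constant $B$ gives the bound $CK/n$.*

## A Proofs of main results

### A.1 Proofs for Section 3

**Proof of Proposition 3.** (i) The choice $y=\mu$ shows that $2$ is admissible. By homogeneity only the unit sphere matters, so admissibility is an open condition in $p$. It remains to prove the following claim.

$$
\text{If } y\ne0 \text{ and } y\cdot\Gamma_p\ge0 \text{ on }\mathbb R^m,\text{ then every } p'\in(2,p) \text{ is admissible.} \tag{3}
$$

Testing at the basis vector $e_i$ gives $y_i\ge0$. Testing at $e_i-te_j$ for large $t$ shows that $y_i>0$ forces $y_j>0$. So all coordinates of $y$ are positive.

Put $N=I+\mathbf 1\mu^T$. Along solutions of $\dot u=-Nu$, the derivative of $\sum_i y_i|u_i|^p$ is $-p\,y\cdot\Gamma_p(u)\le0$. Thus $e^{-tN}$ has norm at most one on $\ell^p(y)$. In the same way it has norm at most $e^{-t}$ on $\ell^2(\mu)$. For a real matrix these norms are the same over $\mathbb R$ and $\mathbb C$.

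We apply the theorem of Stein and Weiss (1958). It states that the Riesz–Thorin inequality holds between weighted spaces, with $1/p'=(1-\vartheta)/p+\vartheta/2$ and interpolated weights $y'$ given by $(y')^{1/p'}=y^{(1-\vartheta)/p}\mu^{\vartheta/2}$. So $e^{-tN}$ has norm at most $e^{-\vartheta t}$ on $\ell^{p'}(y')$. Differentiating at $t=0$ gives $y'\cdot\Gamma_{p'}(u)\ge\vartheta\sum_i y_i'|u_i|^{p'}$, which proves (3).

(ii) Put $w_i=\mu_i/(1+2\mu_i)$ and $u_i=v_i/(1+2\mu_i)$. Then $\Gamma_p(u)_i$ is a fixed positive multiple of

$$
G_i(v)=(1-\kappa)|v_i|^p+\sum_{j\ne i}w_jv_i^{\langle p-1\rangle}(v_i+v_j).
$$

Moreover,

$$
\sum_iw_iG_i(v)=(1-\kappa)\sum_iw_i|v_i|^p+\sum_{i<j}w_iw_j\big(v_i^{\langle p-1\rangle}+v_j^{\langle p-1\rangle}\big)(v_i+v_j).
$$

Each term of the last sum is non-negative, and it vanishes only if $v_i=-v_j$. If $\kappa<1$, the expression is therefore positive for $v\ne0$. If $\kappa=1$, then $m\ge3$ and the same conclusion holds.

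If $\kappa>1$, let $v^{(i)}$ have $i$th coordinate $1$ and all other coordinates $-x$. For a fixed $x<1$ close enough to one, $G_i(v^{(i)})$ is negative and does not depend on $p$. Also $G_j(v^{(i)})\to0$ as $p\to\infty$ for $j\ne i$. For large $p$, every coordinate of $\sum_iG(v^{(i)})$ is negative, so $p$ is not admissible.

(iii) Average $y$ over all permutations of its coordinates.

(iv) We claim that every finitely supported random variable $U$ satisfies

$$
-\mathbb EU\,\mathbb EU^{\langle p-1\rangle}\le M_p^2\,\mathbb E|U|^p, \tag{4}
$$

and that the constant is attained by a two-point law. For fixed support and fixed $\mathbb EU$, the inequality is linear in the law. It suffices to check it at the extreme laws, which have at most two atoms.

The inequality is trivial unless the atoms have opposite signs. After scaling, let them be $1$ and $-x^2$ with $0<x\le1$, and let their odds be $r:1$. The ratio of the left side of (4) to $\mathbb E|U|^p$ is then

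$$
\frac{x^2+x^{2p-2}-z}{1+x^{2p}+z},\qquad z=r+\frac{x^{2p}}r\ge2x^p .
$$

Its maximum over $r$ is $\{(x-x^{p-1})/(1+x^p)\}^2$, which proves the claim. The substitution $x=e^{-2s/p}$ gives the hyperbolic form of $M_p$.

Now let $U=u_i$ with probability $\mu_i/\Lambda$. By (4),

$$
\mu\cdot\Gamma_p(u)\ge\Lambda(1-\Lambda M_p^2)\,\mathbb E|U|^p,
$$

so $p$ is admissible when $\Lambda M_p^2<1$. When $\Lambda M_p^2>1$, approximate the extremal law by the empirical law of a vector in $\mathbb R^m$. This violates the condition in (iii) for all large $m$. ∎

**Proof of Theorem 4.** Suppose first that $a\in L^p$ and every $X_S$ takes finitely many values, so that $g=a-Ag\in L^p$. Put $u_i=\mu_i^{-1}\sum_{S\in\mathcal C_i}\lambda_SE_Sg$. Then $g=a-\mu\cdot u$. We claim that

$$
\mathbb E|u_i|^p\le\mathbb E\big(u_i^{\langle p-1\rangle}g\big). \tag{5}
$$

List the conditional expectations in the chain in increasing order as $E_1,\dots,E_r$, and set $E_0=0$. Then $u_i=\sum_k\sigma_k(E_k-E_{k-1})g$ for constants $1=\sigma_1>\dots>\sigma_r>0$. Comparing martingale differences gives

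$$
E_rg=u_i+\sum_{k<r}\big(\sigma_{k+1}^{-1}-\sigma_k^{-1}\big)(u_i-E_ku_i).
$$

Hölder's inequality gives $\mathbb E\{u_i^{\langle p-1\rangle}(u_i-E_ku_i)\}\ge0$. Since $E_ru_i=u_i$, this proves (5).

Substituting $g=a-\mu\cdot u$ in (5) gives $\mathbb E\Gamma_p(u)_i\le\mathbb E(u_i^{\langle p-1\rangle}a)$. If $p$ is admissible, then $y\cdot\Gamma_p(u)\ge c\sum_i|u_i|^p$, so

$$
c\sum_i\|u_i\|_p^p\le\sum_iy_i\|u_i\|_p^{p-1}\|a\|_p .
$$

Hence $\|g\|_p\le C\|a\|_p$.

For the second assertion, put $s=\sum_j\mu_j\|u_j\|_p$. By (5) and Hölder's inequality,

$$
(1+\mu_i)\|u_i\|_p\le\|a\|_p+s-\mu_i\|u_i\|_p .
$$

Thus $s\le\kappa(\|a\|_p+s)$, and $\|g\|_p\le\|a\|_p+s\le\|a\|_p/(1-\kappa)$. Now let $p\to\infty$.

For general $P$, replace each coordinate in the conditioning by an increasing sequence of finite discretisations. The resulting operators $A_k$ converge strongly to $A$ in $L^2$. Hence

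$$
(I+A_k)^{-1}a-g=(I+A_k)^{-1}(A-A_k)g\to0\quad\text{in }L^2,
$$

and both bounds pass to the limit along an almost surely convergent subsequence. ∎

The proof used only that the σ-fields within a chain are nested. In particular, it applies to any $m$ partitions of a finite measure space.

The lower bounds rest on two lemmas.

**Lemma 12.** *If $p\ge q(\mu)$, there are finitely many non-zero vectors $u^{(k)}$ and probabilities $\pi_k>0$ such that*

$$
\sum_k\pi_k\Gamma_p(u^{(k)})=0, \tag{6}
$$

*and $\mu\cdot u^{(k)}\ne0$ for some $k$. If $p>q(\mu)$, we may arrange that every $|u_i^{(k)}|$ is an integer power of a single $\rho>1$.*

*Proof.* The convex hull of the image of the unit sphere under $\Gamma_p$ is compact. If it omitted zero, some $y$ would satisfy $y\cdot\Gamma_p>0$ on the sphere. Testing at the basis vectors would give $y_i>0$, so $p$ would be admissible. This proves (6). If every $\mu\cdot u^{(k)}$ vanished, then $\Gamma_p(u^{(k)})_i=|u_i^{(k)}|^p$, contradicting (6).

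If $p>q(\mu)$, then (3) shows that no $y\ne0$ satisfies $y\cdot\Gamma_p\ge0$. So zero is interior to the convex hull of finitely many values of $\Gamma_p$. This persists when the coordinates of the arguments are moved slightly to numbers $\pm2^r$ with $r$ rational. ∎

In the *view model* we observe $n$ copies of a random element $Z$, and $\mu_in$ copies of a function $U_i(Z)$ for each $i\in[m]$. We define $g,\alpha^*,V$ and $\theta^*$ as before, with $A=\sum_i\mu_i\mathbb E(\cdot\mid U_i)$, and (2) continues to hold.

**Lemma 13.** *Fix a separated system with weights $\mu$, and put $\gamma=1+\lambda(\mathcal U)$. Consider a view model with $Z=(j,Z')$ and $U_i=(j,U_i'(Z'))$, where $Z'$ takes values in a standard Borel space. Suppose that $j$ is uniform on $[J]$ and $\mathbb E(a\mid j)=\theta$ under all laws considered.*

*There is a randomised map $Z\mapsto X$, not depending on the law, such that $Z$ is a function of $X$ and the following hold.*

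- *The incomplete-data experiment is equivalent to the view model with $\gamma n$ complete cases.*
- *Its $\alpha^*$ and $V$ are those of the view model divided by $\gamma$.*
- *If $Z'$ takes at most $N$ values, then $X$ takes at most $JN^b$ values.*

*Proof.* Code $Z'$ and the $U_i'$ as elements of the circle group, or of $\mathbb Z_N$ in the finite case. Assign the secret $U_i'$ to each $S\in\mathcal C_i$, and the secret $Z'$ to each $S\in\mathcal U\cup\{[d]\}$. Independently for each such $S$, split its secret into $|S|$ shares that are uniform subject to summing to the secret. Give one share to each coordinate in $S$. Let each coordinate of $X$ encode $j$ and the shares it has received. There are at most $b$ shares in total.

Any proper subset of the shares of a secret is uniform and independent of $Z$. By separation, $X_S$ therefore reveals:

- $U_i$, if $S\in\mathcal C_i$;
- $Z$, if $S\in\mathcal U\cup\{[d]\}$;
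- only $j$, otherwise.

In each case the conditional law of $X_S$ given $Z$ depends only on what is revealed. Since $j$ is ancillary, the experiments are equivalent.

On functions of $Z$ with conditional mean zero given $j$, the operator $I+A$ acts as $\gamma\{I+\sum_i\mu_i\mathbb E(\cdot\mid U_i)\}$. This space is invariant and contains $a-\theta$. The claims about $\alpha^*=(I+A)^{-1}(a-\theta)$ and $V=\mathbb E(a\alpha^*)$ follow. ∎

**Proof of Theorem 5.** By Lemma 13 with $J=1$, it suffices to work in the view model. Take (6) at $p=q(\mu)$. Let $Z=(s,R,k)$ have independent components, where $s$ is a random sign, $P(R>t)=t^{-p}$ for $t\ge1$, and $k\sim\pi$. Put $U=sRu^{(k)}$ and $H=-\mu\cdot U$. Then $H\in L^2$, $\mathbb EH=0$ and $P(|H|>t)\sim ct^{-p}$.

Suppose that $|v|>\max_k|u_i^{(k)}|$. Given $U_i=v$, the index $k$ has probability proportional to $\pi_k|u_i^{(k)}|^p$, and

$$
H-U_i=-v\,\frac{u_i^{(k)}+\mu\cdot u^{(k)}}{u_i^{(k)}} .
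$$

Hence $\mathbb E(H-U_i\mid U_i=v)=0$ by (6). For smaller non-zero $v$ this conditional mean is bounded, and at $v=0$ it vanishes by symmetry. So

$$
a:=(I+A)H=\sum_i\mu_i\mathbb E(H-U_i\mid U_i)
$$

is bounded, and its efficient influence function is $H$. ∎

### A.2 Proofs for Section 4

Fix $\mu$, an exponent $p\ge2$, and an admissible exponent $w>p/2$. A *staircase of height $B$* consists of a finite measure space $(\Omega,\nu)$, $m$ partitions of $\Omega$ into cells, and functions $R:\Omega\to[1,B]$ and $a:\Omega\to\mathbb R$. Write $E_i$ for averaging over the $i$th partition, $A=\sum_i\mu_iE_i$ and $g=(I+A)^{-1}a$. We require the following, with norms taken under $\nu$ and constants independent of $B$.

- **(S1)** We have $\nu(\Omega)\asymp1$, $\nu(\omega)\asymp R(\omega)^{-p}$ and $\|R^2\|_w\le CB^{2-p/w}$. Each cell has at most $C$ points, and $R$ varies over it by at most a factor $C$.
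- **(S2)** We have $|a|\le C$ and $|g|\le CR$.
- **(S3)** There are $\omega_0$ and $i_0$ with $R(\omega_0)\ge cB$ and $|g-E_{i_0}g|(\omega_0)\ge cB$.

By (S1),

$$
\|f\|_\infty\le CB^{p/r}\|f\|_r\qquad\text{for }r\in\{2,w\}. \tag{7}
$$

**Lemma 14.** *Let $q(\mu)<p<2q(\mu)$, and let $\rho$ be as in Lemma 12. For every large integer $L$ there is a staircase of height $B=\rho^L$ with at most $CL$ points.*

*Proof.* Choose an admissible $w>p/2$. Let $\Omega$ consist of the triples $(s,\ell,k)$ with $s=\pm1$ and $0\le\ell\le L$. Put

$$
\nu(s,\ell,k)=\pi_k\rho^{-p\ell},\qquad R=\rho^\ell,\qquad U=s\rho^\ell u^{(k)},\qquad H=-\mu\cdot U .
$$

The cells of the $i$th partition are the level sets of $U_i$. A cell contains at most one point for each $k$, and its values of $\ell$ differ by at most a constant $\ell_0$. Summing geometric series gives (S1).

If a point has $\ell_0\le\ell\le L-\ell_0$, then its $i$th cell contains one point for every $k$, with mass proportional to $\pi_k|u_i^{(k)}|^p$. As in the proof of Theorem 5, $E_iH=U_i$ at such points. Thus $(I+A)H=a+a'$, where $a$ is bounded and supported on $\{\ell<\ell_0\}$, while $|a'|\le CB$ and $a'$ is supported on $\{\ell>L-\ell_0\}$.

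It follows that $\|g-H\|_2\le\|a'\|_2\le CB^{1-p/2}$. Pointwise,

$$
|g-H|\le CR\,(R/B)^{p/2-1},
$$

which proves (S2).

Take $\omega_0=(1,L-\ell_1,k)$, where $\mu\cdot u^{(k)}\neq0$ and $\ell_1$ is a large constant. Then $|g(\omega_0)|\ge|H(\omega_0)|/2\ge cB$. For large $L$ we have $a(\omega_0)=0$, so $\sum_i\mu_i(g-E_ig)=(1+\sum_i\mu_i)g$ at $\omega_0$. This proves (S3). ∎

To cover biased estimators, we need two nearby paths that follow the least favourable direction. For $\phi:\Omega\to\mathbb R$, write $E_{i,\phi}$, $A_\phi$ and $g_\phi$ for the objects defined under the measure $e^\phi\nu$.

**Lemma 15.** *For a staircase of height $B$ there are constants $\eta,\epsilon_1>0$ with the following property. For $0<\epsilon\le\epsilon_1$, the solutions $\phi^0,\phi^1$ of*

$$
\dot\phi_t=g_{\phi_t},\qquad\phi^0_0=0,\qquad\phi^1_0=\epsilon\mathbb 1_{\{\omega_0\}},
$$

*exist and are bounded by one in absolute value for $|t|\le\eta/B$. At each such time, $\delta=\phi^1-\phi^0$ and $\beta_i^\sigma=\mu_iE_{i,\phi^\sigma}g_{\phi^\sigma}$ satisfy*

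$$
\|\delta\|_2^2\le C\epsilon^2B^{-p},\qquad\sum_i\|\beta_i^1-\beta_i^0\|_2^2\asymp\epsilon^2B^{2-p}.
$$

*Proof.* Let $\|\phi\|_\infty,\|\psi\|_\infty\le1$. On a cell $D$ of the $i$th partition,

$$
E_{i,\phi}f-E_{i,\psi}f=\frac{\sum_{D}(e^{\phi-\psi}-1)(f-E_{i,\psi}f)\,e^\psi\nu}{\sum_De^\phi\nu}. \tag{8}
$$

This is at most $C\max_D|\phi-\psi|\max_D|f|$ in absolute value. Also

$$
g_\phi-g_\psi=(I+A_\phi)^{-1}(A_\psi-A_\phi)g_\psi .
$$

By Theorem 4, the inverse is bounded on $L^2$ and on $L^w$. With (S1) and (S2), this gives

$$
\|g_\phi-g\|_w\le C\|R\phi\|_w,\qquad\|g_\phi-g_\psi\|_2\le C\|g_\psi\|_\infty\|\phi-\psi\|_2. \tag{9}
$$

*Existence.* For either solution put $\Phi(t)=B^{p/w-1}\|R\phi_t\|_w$, so that $\Phi(0)\le C\epsilon$. While $\|\phi_t\|_\infty\le1$, the first bound in (9) gives

$$
|\dot\Phi|\le B^{p/w-1}\big(\|Rg\|_w+B\|g_{\phi_t}-g\|_w\big)\le CB(1+\Phi)
$$

for almost every $t$. Grönwall's inequality gives $\Phi\le C(\epsilon+\eta)$ for $|t|\le\eta/B$. By (7) and (9),

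$$
\|g_{\phi_t}-g\|_\infty\le C(\epsilon+\eta)B. \tag{10}
$$

Hence $\|g_{\phi_t}\|_\infty\le CB$ and $\|\phi_t\|_\infty\le\epsilon+C\eta$. For small $\eta$ and $\epsilon_1$ the last quantity is below one, so both solutions exist on the whole interval.

*Upper bounds.* The second bound in (9) gives $\|\dot\delta\|_2\le CB\|\delta\|_2$. Since $\|\delta_0\|_2\le C\epsilon B^{-p/2}$, Grönwall's inequality and (7) give

$$
\|\delta_t\|_2\le C\epsilon B^{-p/2},\qquad\|\delta_t-\epsilon\mathbb 1_{\{\omega_0\}}\|_\infty\le C\eta\epsilon .
$$

By (8) and (9), it follows that $\|\beta_i^1-\beta_i^0\|_2\le C\epsilon B^{1-p/2}$.

*Lower bound.* Apply (8) with $i=i_0$, $\phi=\phi^1$, $\psi=\phi^0$ and $f=g_{\phi^0}$, on the cell containing $\omega_0$. By (S3) and (10), the point $\omega_0$ contributes at least $c\epsilon B$ in absolute value when $\eta$ and $\epsilon_1$ are small. The other points contribute at most $C\eta\epsilon B$. So, for small $\eta$, the left side of (8) has absolute value at least $c\epsilon B$.

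Since $g_{\phi^\sigma}=a-\sum_i\beta_i^\sigma$, that left side also equals

$$
\mu_{i_0}^{-1}(\beta_{i_0}^1-\beta_{i_0}^0)+E_{i_0,\phi^1}\sum_i(\beta_i^1-\beta_i^0).
$$

Thus $\max_i\|\beta_i^1-\beta_i^0\|_\infty\ge c\epsilon B$, and (7) completes the proof. ∎

**Proof of Theorem 10.** Take a staircase of height $B$, and an integer $J\ge2$ with $JB^p\le n$. Apply Lemma 15 with

$$
\epsilon=\epsilon_0(JB^p/n)^{1/2},
$$

where $\epsilon_0\le\epsilon_1$ is a small constant to be chosen.

*The submodel.* For $\sigma\in\{0,1\}^J$ and $|t|\le\eta/B$, let $Z=(j,\iota,\omega)\in[J]\times\{0,1\}\times\Omega$ have probability proportional to

$$
\exp\{\phi_t^{\iota\oplus\sigma_j}(\omega)\}\,\nu(\omega),
$$

where $\oplus$ is addition modulo two. The $i$th view reveals $j$, $\iota$ and the $i$th cell of $\omega$. The target is $\mathbb Ea(\omega)$.

The normalising constant does not depend on $\sigma$, the index $j$ is uniform, and $\mathbb E(a\mid j)=\theta$. So Lemma 13 applies. In this model $g(Z)=g_{\phi_t^{\iota\oplus\sigma_j}}(\omega)$. The score in $t$ is therefore $g-\mathbb Eg=\alpha^*$, and (2) holds at every $(\sigma,t)$.

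*Reduction to predicting the oracle.* Let $\sigma$ be uniform. Independently, give $t$ a squared-cosine density that vanishes at $\pm\eta/B$. Its score $\zeta(t)$ satisfies $\mathbb E\zeta^2\le CB^2$.

The sample space is finite. For any estimator $\hat\theta$, integration by parts in $t$ and (2) give

$$
\mathbb E\big[(\hat\theta-\theta)\{n(\theta^*-\theta)+\zeta\}\big]=\mathbb EV,\qquad\mathbb E\{n(\theta^*-\theta)+\zeta\}^2=n\mathbb EV+\mathbb E\zeta^2 .
$$

Expanding the square on the right below, we obtain

$$
\begin{aligned}
n\,\mathbb E\{n(\hat\theta-\theta)^2-V\}&=\mathbb E\{n(\hat\theta-\theta^*)-\zeta\}^2-\mathbb E\zeta^2\\
&\ge\mathbb E\operatorname{Var}(n\theta^*\mid\text{data},t)-CB^2 .
\end{aligned} \tag{11}
$$

The bound extends to randomised estimators by Jensen's inequality.

*The posterior variance.* Given $t$, the likelihood factorises over the coordinates of $\sigma$, and $n\theta^*$ is a sum of functions of single coordinates. The conditional variance in (11) is therefore a sum of $J$ terms.

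Fix $j$, $t$ and the other coordinates of $\sigma$. Let $Q_0,Q_1$ be the laws of the data for $\sigma_j=0,1$. Let $\Delta$ be the difference between the two corresponding values of $n\theta^*$. The $j$th term has expectation

$$
\frac12\sum\frac{Q_0Q_1}{Q_0+Q_1}\Delta^2\ \ge\ \frac14\sum\min(Q_0,Q_1)\Delta^2\ \ge\ \frac14\Big[Q_0\Delta^2-\{d_{\rm TV}(Q_0,Q_1)\,Q_0\Delta^4\}^{1/2}\Big], \tag{12}
$$

where the sums run over all datasets and $Q_0f$ denotes the mean of $f$ under $Q_0$.

The variable $\Delta$ is a sum of independent contributions, one for each observation. Observations with index other than $j$ contribute zero. Those with index $j$ contribute $(-1)^\iota(g_{\phi^1}-g_{\phi^0})$ if complete, and $(-1)^\iota(\beta_i^1-\beta_i^0)/\mu_i$ if they belong to view $i$. Since $g_{\phi^\sigma}+\sum_i\beta_i^\sigma=a$, we have $Q_0\Delta=0$.

Each contribution vanishes outside an event of probability $1/J\le1/2$. Its variance is therefore at least half its second moment. Lemma 15 gives

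$$
Q_0\Delta^2\asymp\frac nJ\,\epsilon^2B^{2-p}=\epsilon_0^2B^2 .
$$

By Lemma 15 and (7), each contribution is at most $C\epsilon_0B$ in absolute value. Hence $Q_0\Delta^4\le C\epsilon_0^4B^4$.

The $\chi^2$ divergence between the two laws of a single observation is at most $C\|\delta\|_2^2/J\le C\epsilon_0^2/n$. Thus $d_{\rm TV}(Q_0,Q_1)\le C\epsilon_0$.

For a small constant $\epsilon_0$, (12) is at least $cB^2$. By (11), the average excess risk is at least $(cJ-C)B^2/n$. We now rescale $a$ so that $|a|\le1$ and apply Lemma 13, which changes only the constants. We conclude that

$$
\mathcal E(n,K)\ge cJB^2/n\qquad\text{whenever}\quad J\ge C,\quad JB^p\le n,\quad J(2|\Omega|)^b\le K. \tag{13}
$$

*Choice of parameters.* For (i), use the separated system with $m=1$ and $\mathcal C_1=\mathbb S$. Let $\Omega=\{\pm1\}$ carry the uniform measure and have a single cell, and take $a(s)=s$. Then $g=a$, and this is a staircase of height one with $p=w=2$. Take $J=\lfloor K/4^b\rfloor$ in (13).

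For (ii), choose $p'$ with $q(\mu)<p'<\min\{p,2q(\mu)\}$. Apply Lemma 14 with exponent $p'$ and

$$
L=\max\big\{L_0,\lceil\log_\rho(n/K)/p'\rceil\big\},\qquad J=\lfloor cK/L^b\rfloor,
$$

where $L_0$ is a large constant and $c$ is small. The conditions of (13) hold when $K\ge C\log^bn$. Since $L\le C\{1+\log(n/K)\}$,

$$
\mathcal E(n,K)\ge cL^{-b}(K/n)^{1-2/p'}\ge c(K/n)^{1-2/p}. \qquad∎
$$

### A.3 Proofs for Sections 5 and 2

**Proof of Theorem 11.** For $P\in\mathcal P_K$ the function $\alpha^*$ is bounded, so $(1+t\alpha^*)P$ is a distribution for small $t$. Differentiate the identity $\mathbb E\hat\theta=\theta$ along this path. By (2), $\hat\theta-\theta^*$ is uncorrelated with $\theta^*$.

Write $\|v\|^2=\sum_S\mathbb Ev_S^2$. We have

$$
\hat\theta-\theta^*=\sum_\ell\frac{|\mathcal D_{3-\ell}|}n\sum_S(\mathbb P_S-\mathbb P_{3-\ell})(\hat\beta_S^{(\ell)}-\beta_S),
$$

and the $\ell$th term is centred given $\mathcal D_\ell$. Therefore

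$$
n\mathbb E(\hat\theta-\theta)^2-V=n\mathbb E(\hat\theta-\theta^*)^2\le C\max_\ell\mathbb E\|\hat\beta^{(\ell)}-\beta\|^2. \tag{14}
$$

*Approximation error.* Let $\bar\beta$ minimise (1) subject to $\|\beta_S\|_\infty\le B$ for all $S$. The excess of (1) at $\beta+v$ over its minimum is

$$
\mathbb E\Big\{\Big(\sum_Sv_S\Big)^2+\sum_Sv_S^2/\lambda_S\Big\}\asymp\|v\|^2 .
$$

As $p<p^*$, we have $\|\beta_S\|_p\le C$. Comparing $\bar\beta$ with the truncation of $\beta$ at $\pm B$ gives

$$
\|\bar\beta-\beta\|^2\le CB^{2-p}.
$$

In the bounded case, $\bar\beta=\beta$ for a large enough constant $B$.

*Estimation error.* Fix $\ell$, and put $v=\hat\beta^{(\ell)}-\bar\beta$ and $\xi_S=a-\sum_{S'}\bar\beta_{S'}-\bar\beta_S/\lambda_S$. Then $|\xi_S|\le CB$. Adding the first-order conditions of the two constrained minimisations gives

$$
\sum_S\lambda_S^{-1}\mathbb P_\ell v_S^2\le(\mathbb P_\ell-P)\sum_S\xi_Sv_S .
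$$

Let $f_S$ and $\hat f_S$ be the true and empirical mass functions of $X_S$. Sums over $x$ below run over the support of $f_S$. By the Cauchy–Schwarz inequality, the right side is at most $\|v\|\,\Xi$, where

$$
\Xi^2=\sum_{S,x}\frac{\{(\mathbb P_\ell-P)\xi_S\mathbb 1_{\{X_S=x\}}\}^2}{f_S(x)},\qquad\mathbb E\Xi^2\le\frac{CB^2K}n .
$$

For the left side, use $|v_S|\le2B$ and $(f/2-\hat f)_+\le(f-\hat f)^2/(2f)$ to obtain

$$
\sum_S\mathbb P_\ell v_S^2\ge\frac12\|v\|^2-2B^2\sum_{S,x}\frac{\{f_S(x)-\hat f_S(x)\}^2}{f_S(x)} .
$$

The last sum has mean at most $CK/n$. Combining these bounds gives $\mathbb E\|v\|^2\le CB^2K/n$.

So (14) is at most $C(B^2K/n+B^{2-p})$, with the second term absent in the bounded case. The stated choices of $B$ finish the proof. ∎

**Proof of Theorem 1.** The chains form both a partition of $\mathbb S$ and a separated system with $\mathcal U=\emptyset$, and the weights are the same in both roles. Part (i) follows from Proposition 3 and Theorems 4 and 5. Part (ii) follows from Theorems 10 and 11 on letting $p$ approach $p^*$ from each side. When $p^*=\infty$, the lower bound is Theorem 10(i). ∎

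**Proof of Theorem 2.** Suppose that (i) holds. By the theorem of Dilworth (1950), a finite partial order with no three pairwise incomparable elements is the union of at most two chains. The corresponding weights satisfy $\kappa(\mu)<1$ for every $\lambda$. Theorem 4 gives (ii), and Theorems 10(i) and 11 give (iii).

Suppose that (i) fails, and take three pairwise incomparable patterns as a separated system. Choose a rational $\lambda$ under which each of the three has $\lambda_S>1+\lambda(\mathcal U)$. Then every $\mu_i$ exceeds one, so $\kappa(\mu)>1$ and $q(\mu)<\infty$. Theorem 5 shows that (ii) fails, and Theorem 10(ii) shows that (iii) fails. ∎
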